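\documentclass[10pt,a4paper]{article}

\usepackage{amsmath,amssymb,latexsym}
\usepackage{theorem}
\usepackage{microtype}

\newcommand{\nat}{\mathbb{N}}
\newcommand{\complex}{\mathbb{C}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\ED}{\mathcal{ED}}
\newcommand{\AT}{\mathrm{AT}}
\newcommand{\TT}{\mathrm{T}}
\newcommand{\Acc}{\mathit{Acc}}
\newcommand{\Rej}{\mathit{Rej}}
\newcommand{\code}{\mathrm{code}}
\newcommand{\cnt}{\mathit{count}}
\newcommand{\pair}[1]{\langle #1\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newenvironment{proof}{\par\noindent{\bf Proof.\ }}{\hfill$\Box$\par\medskip}
\newenvironment{proofof}[1]{\par\medskip\noindent{\bf Proof of #1.\ }}{\hfill$\Box$\par\medskip}

\begin{document}

\begin{center}
{\Large\bf Undecidability of Exact and Approximate\\[1mm]
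Acyclic-T-Constructibility without Free Unary Constraints}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Yamakami introduced acyclic-T-constructibility (AT-constructibility) to classify counting acyclic Boolean constraint satisfaction problems in which all unary constraints are free. We show that this notion is undecidable when they are not free. We construct one finite set of unary and ferromagnetic binary constraints, with positive rational values, for which it is $\Sigma^0_1$-complete to decide whether a given rational unary constraint is AT-constructible. The problem remains $\Sigma^0_1$-complete if gadgets may contain cycles and pinned variables, and it is $\Pi^0_1$-complete if those gadgets need only approximate the target arbitrarily well. Every notion of constructibility between these extremes is undecidable for the same set, and the size of a smallest gadget has no computable bound. Yamakami's tractable class $\ED$ is the exact boundary of this phenomenon. Any constraint outside $\ED$, together with unary constraints, AT-constructs our set. For every finite nonnegative rational subset of $\ED$, exact constructibility of positive rational unary constraints is decidable.

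\medskip
\noindent{\bf Key words:} counting constraint satisfaction problem, \#ACSP, acyclic-T-constructibility, functional clone, two-spin system, undecidability
\end{abstract}

\sloppy
\section{Background and an Overview of Results}

We first recall the role of gadgets in counting problems and what is known about deciding their existence. We then state our results.

\subsection{Gadgets for Counting Acyclic CSPs}

Hardness proofs for counting constraint satisfaction problems (\#CSPs) are usually assembled from \emph{gadgets}. A gadget multiplies available constraints and sums out auxiliary variables to obtain a new constraint. Yamakami \cite{Yam12} formalized this process, up to a nonzero constant factor, as \emph{T-constructibility}. In \cite{Yam24} he turned to Boolean \#CSPs with acyclic constraint hypergraphs (\#ACSPs) and introduced \emph{AT-constructibility}, which requires the gadget to be acyclic too.

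The classifications stated in \cite{Yam24} assume that the set $\UU$ of all complex-valued unary constraints is free.\footnote{We use only definitions from \cite{Yam24}. Its $\#\mathrm{LOGCFL}$-hardness statements call for caution. Acyclic instances over $\{OR_2,XOR,[1,-1]\}$ have bounded treewidth and can be evaluated in logarithmic space by \cite{EJT10}, so their hardness would give $\#\mathrm{LOGCFL}\subseteq\mathrm{FL}$.} Their tractable side is the class $\ED$ of products of unary constraints, equalities, and disequalities. The gadgets for the other side depend on precisely tuned unary weights. To use them without $\UU$, one must know whether a required unary constraint is itself AT-constructible from the constraints at hand. This is the problem we study. The open questions of \cite{Yam24} point to nonnegative rational weights and to bounded degree, and our lower bound applies under both restrictions.

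For unweighted relations, definability by conjunction and existential quantification is decidable through polymorphisms \cite{Gei68}. For counting, Bulatov, Dyer, Goldberg, Jerrum, and McQuillan \cite{BDG13} introduced \emph{functional clones}, in an exact version and in a version closed under limits. Bulatov, Goldberg, Jerrum, Richerby, and \v{Z}ivn\'y \cite{BGJ17} observed that these clones appear to admit no comparable Galois connection. They also noted that membership in the clone of the zero-field ferromagnetic Ising model might be undecidable at some fixed arity above three.

The closest undecidability results in the literature concern matrix products. Morton and Biamonte \cite{MB12} used $3\times3$ matrix mortality to show that one cannot decide whether some chain of given two-qubit operators vanishes. Recently, Quartz, Shevchenko, De Sterck, and Liu \cite{QSDL26} proved mortality undecidable for $2\times2$ integer matrices, by way of reachability on the rational projective line under a fixed finite family of matrices. In our terms, this is a result on exact constructibility by \emph{directed paths} of binary constraints. A general gadget may also branch, reverse a constraint, repeat a variable, or close a cycle. These operations produce further values, and so does passing to a limit. A lower bound for gadgets has to control all of them.

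\subsection{Main Results of This Work}

Write $[a,b]$ for the unary constraint with value $a$ at $0$ and $b$ at $1$. For a set $\GG$ of nonnegative constraints, let $\AT(\GG)$ be the set of $r>0$ such that $[1,r]$ is AT-constructible from $\GG$. Let $\TT(\GG)$ be the corresponding set of ratios when gadgets are arbitrary and may also pin variables to $0$ or $1$. With a bar denoting topological closure, we have
\[
\AT(\GG)\subseteq\TT(\GG)\subseteq\overline{\TT(\GG)}
\quad\text{and}\quad
\AT(\GG)\subseteq\overline{\AT(\GG)}\subseteq\overline{\TT(\GG)}.
\]
A binary constraint $f$ is \emph{ferromagnetic} if $f(0,0)f(1,1)>f(0,1)f(1,0)$.

Our first theorem translates the three possible behaviors of a Turing machine into three degrees of constructibility.

\begin{theorem}\label{thm:main}
Let $\Acc$ and $\Rej$ be disjoint recursively enumerable sets of positive integers. There are a finite set $\GG$ of unary and ferromagnetic binary constraints with positive rational values, and a computable sequence $(r_n)_{n\geq1}$ of positive rationals, with the following properties.
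\begin{enumerate}
\item[(1)] If $n\in\Acc$, then $r_n\in\AT(\GG)$.
\item[(2)] If $n\notin\Acc\cup\Rej$, then $r_n\in\overline{\AT(\GG)}$ but $r_n\notin\TT(\GG)$.
\item[(3)] If $n\in\Rej$, then $r_n\notin\overline{\TT(\GG)}$.
\end{enumerate}
The gadgets in (1) and (2) consist of three paths joined at one variable.
\end{theorem}

One choice of $\Acc$ and $\Rej$ then settles the exact and the approximate problem together.

\begin{theorem}\label{thm:fixed}
There is a finite set $\GG_*$ of unary and ferromagnetic binary constraints with positive rational values such that the following hold, where the input $r$ ranges over the positive rationals.
\begin{enumerate}
\item[(1)] Deciding $r\in\AT(\GG_*)$ and deciding $r\in\TT(\GG_*)$ are both $\Sigma^0_1$-complete.
\item[(2)] Deciding $r\in\overline{\TT(\GG_*)}$ is $\Pi^0_1$-complete.
\item[(3)] For every set $R$ with $\AT(\GG_*)\subseteq R\subseteq\overline{\TT(\GG_*)}$, it is undecidable whether $r\in R$.
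\item[(4)] No total computable function of $r$ bounds the number of constraints in a smallest gadget for every $r\in\AT(\GG_*)$, even if that gadget may use cycles and pinning.
\end{enumerate}
\end{theorem}

Part (3) covers approximation by acyclic gadgets. It also covers the functional clone generated by $\GG_*$ and the constants, with or without limits. Membership in these clones is therefore undecidable already for unary functions.

Finally, we determine where such sets occur. The boundary is the class that appears in \cite{Yam24}.

\begin{theorem}\label{thm:boundary}
Let $\FF$ be any set of complex-valued Boolean constraints. Consider the finite sets $\GG$ of nonnegative rational constraints whose members are all AT-constructible from $\FF\cup\UU$. If $\FF\subseteq\ED$, then for each such $\GG$ it is decidable whether a positive rational lies in $\AT(\GG)$, and likewise for $\TT(\GG)$. Otherwise, $\GG_*$ is one of these sets.
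\end{theorem}

Since $\UU\subseteq\ED$, arity two in Theorem \ref{thm:main} cannot be lowered.

\subsection{Method and Scope}

The three paths of our gadget write three numbers $X$, $Y$, and $Z$ digit by digit. Hitting the target means satisfying $XYP=Z$, where $P$ encodes $n$. The digits of $XY$ form a convolution. If the nonzero digits of $Y$ lie at positions $2^j$, then position $2^j+2^i$ of the product sees the digits of $X$ at $2^{j-1}+2^i$ and $2^j+2^{i-1}$. These are two neighbors of $(j,i)$ in a grid, on which we run a Turing machine. Each position receives at most four convolution terms, so no carry occurs even in an infinite computation. This is what allows us to treat limits.

To exclude unintended gadgets, we make every constraint multiply the ratio at its variables by nearly a prime number. Unique factorization then reveals the constraints adjacent to a variable. We show inductively that the equation $XYP=Z$ forces the intended constraints at every depth.

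Several ingredients are borrowed. Cycles are handled by Weitz's vertex-splitting argument \cite{Wei06}. The simulation of Turing machines by two-neighbor cellular automata and the reading of polynomial identities from digits in a large base are classical. Dube \cite{Dub93} used digit-writing contractions to prove undecidability for planar fractals, and Bez\'akov\'a, Galanis, Goldberg, and \v{S}tefankovi\v{c} \cite{BGGS20} used contractions along paths to implement unary weights with high precision.

Our theorems concern the existence of gadgets. They do not rule out a decidable complexity classification of \#ACSPs without $\UU$ by other means, such as interpolation.

\section{Preparation: Gadgets and Their Ratios}

We fix our terminology and recall how the value of a gadget decomposes.

\subsection{Constraints and Constructibility}

A \emph{constraint} of arity $k\geq1$ is a function $\{0,1\}^k\to\complex$. A binary constraint is written $(f(0,0),f(0,1),f(1,0),f(1,1))$ and is also viewed as a $2\times2$ matrix, with transpose $f^T$. The \emph{pins} are $\Delta_0=[1,0]$ and $\Delta_1=[0,1]$. The class $\ED$ consists of the products of unary constraints, $EQ_2=(1,0,0,1)$, and $XOR=(0,1,1,0)$.

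An \emph{instance} $I$ over $\GG$ is a finite set of variables with a finite list of constraints from $\GG$ applied to them. Repetitions of variables and of constraints are allowed. The value $\cnt(I)$ is the sum, over all assignments, of the product of the constraints. The hypergraph of $I$ has the variable set of each constraint as a hyperedge. It is \emph{acyclic} if it can be emptied by repeatedly deleting a vertex that lies in at most one hyperedge, or a hyperedge that is empty or contained in another. In every gadget that we build, the constraints can be ordered so that each shares at most one variable with the union of the earlier ones. Deleting them in reverse order shows acyclicity.

A constraint is \emph{AT-constructible} from $\GG$ if, up to a nonzero constant factor, it arises from an acyclic instance over $\GG$ by summing out some of the variables.

Let $\GG$ be nonnegative. A \emph{gadget} $(I,v)$ is an instance $I$ over $\GG\cup\{\Delta_0,\Delta_1\}$ with $\cnt(I)\neq0$, together with a variable $v$. Its \emph{ratio} is
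\[
\cnt(I\mid v=1)\,/\,\cnt(I\mid v=0)\in[0,\infty].
\]
The set $\TT(\GG)$ consists of all these ratios. The set $\AT(\GG)$ consists of the positive finite ratios of acyclic gadgets that use only constraints from $\GG$. For $\rho\in\TT(\GG)$, let $\|\rho\|$ be the least number of binary constraints in a gadget with ratio $\rho$.

As usual, $\Sigma^0_1$ is the class of recursively enumerable sets and $\Pi^0_1$ is the class of their complements. Completeness refers to computable many-one reductions.

\subsection{Splitting a Variable}

For a positive binary constraint $f$ and $\rho\in[0,\infty]$, put
\[
\mu_f(\rho)=\frac{f(1,0)+\rho f(1,1)}{f(0,0)+\rho f(0,1)},
\]
with $\mu_f(\infty)=f(1,1)/f(0,1)$. Joining a variable $v$ by $f(v,w)$ to a disjoint gadget with ratio $\rho$ at $w$ multiplies the ratio at $v$ by $\mu_f(\rho)$. The argument of Weitz \cite{Wei06} gives a product of this form in the presence of cycles as well.

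\begin{lemma}\label{lem:split}
Let $\GG$ consist of positive unary and binary constraints, and let $\rho\in\TT(\GG)$ with $0<\rho<\infty$. Then $\rho$ is a finite, possibly empty, product of factors of the following kinds:
\begin{itemize}
\item \emph{unary factors} $u(1)/u(0)$ and \emph{loop factors} $f(1,1)/f(0,0)$;
\item \emph{forward factors} $\mu_f(\rho')$ and \emph{backward factors} $\mu_{f^T}(\rho')$.
\end{itemize}
Here $u,f\in\GG$, and each $\rho'$ lies in $\TT(\GG)$ and satisfies $\|\rho'\|<\|\rho\|$.
\end{lemma}

\begin{proof}
Take a gadget $(I,v)$ with ratio $\rho$ and with $\|\rho\|$ binary constraints. The variable $v$ is not pinned. The constraints involving only $v$ give unary and loop factors, and we remove them. Let $C_1,\ldots,C_j$ be the other constraints containing $v$, and let $w_i\neq v$ be the second variable of $C_i$. Replace $v$ in $C_i$ by a new variable $v_i$.

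Let $W_i$ be the count when $v_1,\ldots,v_i$ are pinned to $1$ and $v_{i+1},\ldots,v_j$ to $0$. Each $W_i$ is positive, because the pins are consistent and all other constraints are positive. The remaining part of $\rho$ is $W_j/W_0=\prod_i W_i/W_{i-1}$.

Form $I_i$ by deleting $C_i$ and $v_i$, pinning $v_1,\ldots,v_{i-1}$ to $1$, and pinning $v_{i+1},\ldots,v_j$ to $0$. Let $\rho'$ be the ratio of $(I_i,w_i)$. Then $W_i/W_{i-1}$ equals $\mu_f(\rho')$ if $C_i=f(v,w_i)$, and $\mu_{f^T}(\rho')$ if $C_i=f(w_i,v)$. The instance $I_i$ has fewer binary constraints than $I$.
\end{proof}

\section{Computation by Convolution}

Fix $\Acc$ and $\Rej$ as in Theorem \ref{thm:main}. This section encodes a computation on input $n$ in the digits of a product. All alphabets, rules, and digit sets are independent of $n$.

\subsection{A Turing Machine on a Triangle}

Choose a deterministic Turing machine $M$ with one two-way infinite tape and tape blank $\sqcup$ that behaves as follows. Suppose that cell $0$ holds the symbol $\$$, all other cells are blank, and the head starts at cell $-n$. Then $M$ accepts if $n\in\Acc$, rejects if $n\in\Rej$, and runs forever otherwise. Its initial state is not a halting state.

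Let $\Gamma_0$ consist of the tape symbols and the pairs (state, tape symbol). An element of $\Gamma_0$ is \emph{accepting} or \emph{rejecting} if it contains such a state. Let $x_0$ be the pair (initial state, $\sqcup$). Let $\tau_0:\Gamma_0^3\to\Gamma_0$ be the usual local rule for one step of $M$, which leaves a tape without a head unchanged.

Let $\Gamma$ be the disjoint union of $\Gamma_0$ and $\Gamma_0^2$, and let $\bot$ be a new symbol. Define $\tau:(\Gamma\cup\{\bot\})^2\to\Gamma$ by
\[
\tau(\bot,\bot)=\$,\qquad \tau(x,y)=(x,y),\qquad \tau((x,y),(y',z))=\tau_0(x,y,z)
\]
for $x,y,y',z\in\Gamma_0$. A single argument $\bot$ is read as $\sqcup$ or $(\sqcup,\sqcup)$, matching the type of the other argument. The remaining values of $\tau$ are irrelevant.

For $0\leq i<j$, put
\[
w_j[i]=\tau(w_{j-1}[i-1],\,w_{j-1}[i]),\qquad\text{except that } w_{2n+1}[0]=x_0 .
\]
Entries outside the range $0\leq i<j$ are $\bot$. Row $2t+1$ lists the tape cells $-t,\ldots,t$, and the next row lists pairs of adjacent cells. The tape has no head before row $2n+1$, which is the initial configuration of $M$. Until $M$ halts, row $2(n+t)+1$ is therefore its configuration after $t$ steps.

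\subsection{The Run}

Write $\pair{j,i}=2^j+2^i$ for $0\leq i<j$. The \emph{weight} of a positive integer is the number of ones in its binary expansion. Call the integer \emph{light} if its weight is $1$ or $2$.

\begin{lemma}\label{lem:light}
For $k\geq2$, the light numbers of the form $k-2^t$ are as follows.
\begin{enumerate}
\item[(1)] If $k=2^j$, they are $2^{j-1}$ and, when $j\geq2$, $\pair{j-1,j-2}$.
\item[(2)] If $k=\pair{j,i}$, they are $2^j$, $2^i$, $\pair{j,i-1}$ when $i\geq1$, and $\pair{j-1,i}$ when $i<j-1$.
\item[(3)] If $k$ has weight $3$, there are three of them. If $k$ has larger weight, there are none.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $2^t<k$. If bit $t$ of $k$ is $1$, subtracting $2^t$ lowers the weight by one. Otherwise, let $t'>t$ be the next position holding a $1$. The subtraction then raises the weight by $t'-t-1\geq0$. The three lists follow.
\end{proof}

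Let $\Sigma$ consist of two \emph{markers} $\circ$ and $\bullet$, and of all \emph{tiles} $(\pi,x,y)\in\mathbb{Z}_3\times\Gamma\times(\Gamma\cup\{\bot\})$. We use $0\notin\Sigma$ as an empty symbol. For a multiset $S$ of at most four elements of $\Sigma$ and a bit $\varphi$, define the partial rule $\Lambda(S,\varphi)\in\Sigma\cup\{0\}$ as follows.

\begin{enumerate}
\item[(a)] Suppose that $S$ contains exactly one marker. The value is $0$ if $S$ contains a tile whose second component is accepting. Otherwise the value is $\bullet$.

\item[(b)] Suppose that $S$ contains exactly two markers and does not contain two tiles with equal first components. We name its tiles $L=(\pi_L,x_L,y_L)$ and $U=(\pi_U,x_U,y_U)$. Two tiles are named so that $\pi_L=\pi_U+1$. A single tile is named $U$ if $\circ\in S$, and $L$ otherwise. The second and third components of an absent tile are read as $\bot$.

Put $\pi=\pi_L$ if $L$ is present, $\pi=\pi_U+1$ if only $U$ is present, and $\pi=1$ if neither is. Put
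\[
x=\begin{cases}
x_0&\text{if }\varphi=1,\\
x_L&\text{if $\varphi=0$ and $x_L$ is accepting},\\
\tau(y_L,x_U)&\text{otherwise.}
\end{cases}
\]
The value is undefined if $x$ is rejecting, and is $(\pi,x,x_U)$ otherwise.

\item[(c)] In all other cases the value is $0$.
\end{enumerate}

Let $m=\pair{2n+1,0}$, and let $\varphi_k$ be $1$ for $k=m$ and $0$ otherwise. The \emph{run} on $n$ is the sequence
\[
s_1=\circ,\qquad s_k=\Lambda(S_k,\varphi_k)\quad(k\geq2),
\]
where $S_k$ is the multiset of the nonzero symbols $s_l$, $0<l<k$, for which $s_{k-l}$ is a marker. The run stops at the first undefined value.

\begin{lemma}\label{lem:run}
As long as the run is defined, markers occur only at positions of weight $1$ and tiles only at positions of weight $2$. In particular, $|S_k|\leq4$ whenever $s_1,\ldots,s_{k-1}$ are defined. Moreover, the following hold.
\begin{enumerate}
\item[(1)] If $n\in\Acc$, every $s_k$ is defined and finitely many are nonzero.
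\item[(2)] If $n\notin\Acc\cup\Rej$, every $s_k$ is defined and infinitely many are nonzero.
\item[(3)] If $n\in\Rej$, some $s_k$ is undefined.
\end{enumerate}
\end{lemma}

\begin{proof}
Assume the first assertion below position $k$. Then $|S_k|\leq4$ by Lemma \ref{lem:light}. The markers in $S_k$ correspond to the ordered pairs of marker positions with sum $k$. So there can be exactly one only if $k$ has weight $1$, and exactly two only if $k$ has weight $2$. This proves the first assertion by induction.

We next claim that, until an accepting or rejecting symbol arises,
\[
s_{2^j}=\bullet\quad(j\geq1),\qquad s_{\pair{j,i}}=(j\bmod 3,\ w_j[i],\ w_{j-1}[i]).
\]
Inductively, every power of two below $k$ holds a marker, so $S_k$ is described by Lemma \ref{lem:light}. For $k=2^j$, rule (a) gives $\bullet$. For $k=\pair{j,i}$, rule (b) applies, and $\circ\in S_k$ exactly when $i=0$. The rule therefore names $L=s_{\pair{j,i-1}}$ and $U=s_{\pair{j-1,i}}$ whenever these positions exist. Hence $y_L=w_{j-1}[i-1]$ and $x_U=w_{j-1}[i]$, also at the two ends of the row. This proves the claim.

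If $M$ runs forever, the claim gives (2). If $M$ rejects, the run is undefined at the position of the rejecting symbol, which gives (3). Suppose that an accepting symbol arises in row $j$. Rule (b) copies it through position $\pair{j,j-1}$, and rule (a) then gives $s_{2^{j+1}}=0$. No $k>2^{j+1}$ is a sum of two marker positions, so all later symbols are $0$. This gives (1).
\end{proof}

\subsection{Digits}

Give the elements of $\Sigma$ the distinct codes $5^0,\ldots,5^{|\Sigma|-1}$, and put $\code(0)=0$. The code of a multiset is the sum of the codes of its elements. Set
\[
K=\max\{5^{|\Sigma|},1000\},\qquad \theta=K^{-14}.
\]
Multisets with at most four elements have distinct codes, all smaller than $K$.

Put $a_k=\code(s_k)$. Let $b_k$ be $1$ if $s_k$ is a marker and $0$ otherwise, and put
\[
c_k=\sum_{0<l<k}a_lb_{k-l}=\code(S_k).
\]
Let $e_k=0$ for $k<0$, $e_0=1$, and $e_k=Ka_k+K^2b_k+K^3c_k$ for $k\geq1$. Finally, put
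\[
z_k=e_k+K^4e_{k-m},\qquad h_k=K^3c_k+K^4e_{k-m}.
\]
We have $e_k<K^4$ and $h_k,z_k<K^8$. The number $h_k$ is defined as soon as $s_1,\ldots,s_{k-1}$ are. The numbers $a_1$ and $z_1=Ka_1+K^2$ do not depend on $n$.

We use three sets of digits. Let $D_1=\{0,-1,\ldots,-(K-1)\}$ and $D_2=\{0,-1\}$. Let $D_3$ consist of the integers in $[0,K^8)$ whose five lowest base-$K$ digits, starting with the least significant, are
\[
0,\quad\code(s),\quad b,\quad\code(S),\quad\varphi .
\]
Here $|S|\leq4$, $\varphi\in\{0,1\}$, the value $s=\Lambda(S,\varphi)$ is defined, and the bit $b$ indicates whether $s$ is a marker. All three sets contain $0$.

\begin{lemma}\label{lem:digit}
Let $k\geq2$, and suppose that $s_1,\ldots,s_{k-1}$ are defined. The equation
\[
Kd_1+K^2d_2+d_3=h_k
\]
has a solution in $D_1\times D_2\times D_3$ if and only if $s_k$ is defined. In that case its only solution is $(-a_k,-b_k,z_k)$.
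\end{lemma}

\begin{proof}
Given $d_1\in D_1$ and $d_2\in D_2$, the equation determines an integer $d_3\in[0,K^8)$. Its five lowest digits are $0,-d_1,-d_2,c_k,\varphi_k$, because $e_{k-m}\equiv\varphi_k\pmod K$. The digit $c_k$ determines $S_k$. Thus $d_3\in D_3$ exactly when $\Lambda(S_k,\varphi_k)$ is defined, $-d_1=a_k$, and $-d_2=b_k$.
\end{proof}

Put $P=1+K^4\theta^m$. When $s_1,\ldots,s_k$ are defined, put
\[
A_k=1+K\sum_{l=1}^k a_l\theta^l,\qquad
B_k=1+K^2\sum_{l=1}^k b_l\theta^l,\qquad
C_k=1+\sum_{l=1}^k z_l\theta^l .
\]

\begin{lemma}\label{lem:product}
If $s_1,\ldots,s_k$ are defined, then $A_kB_kP-C_k=\theta^{k+1}(h_{k+1}+\delta)$ for some $\delta$ with $0\leq\delta\leq2K^{-6}$. If $n\in\Acc$, then $A_kB_kP=C_k$ for all large $k$.
\end{lemma}

\begin{proof}
Regard $\theta$ temporarily as an indeterminate. The coefficient of $\theta^j$ in $A_kB_k$ is $e_j$ for $j\leq k$ and $K^3c_{k+1}$ for $j=k+1$. For larger $j$ it is $K^3$ times a sum of at most four codes, by Lemmas \ref{lem:light} and \ref{lem:run}. All these coefficients lie in $[0,K^4)$.

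Hence the coefficients of $A_kB_kP$ lie in $[0,K^8)$. They agree with those of $C_k$ up to degree $k$, and the next one is $h_{k+1}$. Summing the remaining terms gives $0\leq\delta\leq K^8\theta/(1-\theta)\leq2K^{-6}$.

If $n\in\Acc$, there is $k_0$ with $s_l=0$ for all $l>k_0$. For $k\geq2k_0+m$, the polynomial $A_kB_kP$ has degree at most $k$ and so equals $C_k$.
\end{proof}

\section{Undecidability of Constructibility}

We now turn the digits into constraints and prove Theorems \ref{thm:main} and \ref{thm:fixed}.

\subsection{The Constraint Set}

For $\rho\in[0,\infty]$, put $q(\rho)=1/(1+2\rho)\in[0,1]$. Two affine functions $\Phi$ and $\Psi$ that are positive on $[0,1]$ define the positive binary constraint
\[
f=(\Psi(1),\ 2\Psi(0),\ \Phi(1),\ 2\Phi(0)).
\]
Direct substitution gives
\begin{equation}\label{eq:mu}
\mu_f(\rho)=\frac{\Phi(q(\rho))}{\Psi(q(\rho))},\qquad
\mu_{f^T}(\rho)=2\,\frac{\Psi(0)+\rho\,\Phi(0)}{\Psi(1)+\rho\,\Phi(1)},\qquad
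\frac{f(1,1)}{f(0,0)}=2\,\frac{\Phi(0)}{\Psi(1)} .
\end{equation}

Let $(p_1,p_2,p_3)=(3,5,7)$ and $q_i=q(p_i)$, so that $(q_1,q_2,q_3)=(\frac17,\frac1{11},\frac1{15})$. Define the affine functions
\[
\xi_i(q)=K^{-3}(q-q_i),\qquad H_{i,d}(q)=q_i+K^3\theta\,(d+\xi_i(q)).
\]
We abbreviate $\xi_i(q(\rho))$ to $\xi_i[\rho]$. Note that $|\xi_i[\rho]|\leq K^{-3}$ for every $\rho$.

The set $\GG$ consists of the unary constraints $u_i=[1,p_i]$ for $i=1,2,3$ and the following binary constraints.
\[
\begin{array}{c|c|c|c}
\text{constraint}&\Phi&\Psi&\text{prime}\\ \hline
g_{i,d}\ \ (i=1,2,3;\ d\in D_i)&1-H_{i,d}&2H_{i,d}&p_i\\
t_1&11\,(1+K\theta\,(a_1-\xi_1))&1&11\\
t_2&13\,(1+K^2\theta\,(1-\xi_2))&1&13\\
t_3&17&1+\theta\,(z_1+\xi_3)&17
\end{array}
\]
The targets are
\[
r_n=2431/P,\qquad\text{where }2431=11\cdot13\cdot17 .
\]

Let $\varepsilon=10^{-7}$. On $[0,1]$ we have $|H_{i,d}-q_i|\leq K^{11}\theta\leq10^{-9}$, and the three terms added to $1$ in the rows $t_1,t_2,t_3$ are smaller still. Thus every $\Phi$ and $\Psi$ in the table is within a factor $e^{\pm\varepsilon}$ of the positive constant obtained by setting $\theta=0$. The quotient of the two constants is the listed prime. In particular, all constraints in $\GG$ are positive and rational. Each $\Phi/\Psi$ is strictly decreasing, so each binary constraint is ferromagnetic.

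By (\ref{eq:mu}) we have $q(\mu_{g_{i,d}}(\rho))=H_{i,d}(q(\rho))$. The constraint $g_{i,d}$ therefore writes the digit $d$, in the sense that
\begin{equation}\label{eq:shift}
\xi_i[\mu_{g_{i,d}}(\rho)]=\theta\,(d+\xi_i[\rho]).
\end{equation}

\subsection{Supporting Lemmas}

We begin with the intended gadgets.

\begin{lemma}\label{lem:spider}
If $s_1,\ldots,s_\ell$ are defined, then $2431\,A_\ell B_\ell/C_\ell\in\AT(\GG)$, by a gadget consisting of three paths joined at one variable.
\end{lemma}

\begin{proof}
For $2\leq k\leq\ell$, let $(d_{1,k},d_{2,k},d_{3,k})=(-a_k,-b_k,z_k)$. By Lemma \ref{lem:digit}, $d_{i,k}\in D_i$. For each $i$, attach to a common variable $v$ the path
\[
t_i(v,v_{i,1})\cdot\prod_{k=2}^{\ell}g_{i,d_{i,k}}(v_{i,k-1},v_{i,k})\cdot u_i(v_{i,\ell}).
\]
Let $\rho_i$ be the ratio at $v_{i,1}$ of this path without $t_i$. Since $\xi_i[p_i]=0$, equation (\ref{eq:shift}) gives $\xi_i[\rho_i]=\sum_{k=2}^{\ell}d_{i,k}\theta^{k-1}$. The three factors $\mu_{t_i}(\rho_i)$ are thus $11A_\ell$, $13B_\ell$, and $17/C_\ell$.
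\end{proof}

Next, a rough estimate of a ratio identifies its factors.

\begin{lemma}\label{lem:decode}
Let $\rho\in\TT(\GG)$.
\begin{enumerate}
\item[(1)] If $|\rho-2431|\leq1/2$, then $\rho=\mu_{t_1}(\rho_1)\mu_{t_2}(\rho_2)\mu_{t_3}(\rho_3)$ for some $\rho_i\in\TT(\GG)$ with $\|\rho_i\|<\|\rho\|$.
\item[(2)] If $|\xi_i[\rho]|\leq2K^{-4}$, then $\xi_i[\rho]=\theta(d+\xi_i[\rho'])$ for some $d\in D_i$ and $\rho'\in\TT(\GG)$ with $\|\rho'\|\leq\|\rho\|$. The last inequality is strict if $d\neq0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assign an integer label to each kind of factor in Lemma \ref{lem:split}. The unary factor of $u_i$ has label $p_i$. A forward factor has the prime of its constraint as its label, a loop factor has twice that prime, and a backward factor has label $2$. By (\ref{eq:mu}), each factor is within a factor $e^{\pm2\varepsilon}$ of its label.

Suppose that $|\rho-N|\leq1/2$ with $N\in\{3,5,7,2431\}$, and factor $\rho$ by Lemma \ref{lem:split}. Every factor exceeds $1.9$ and $1.9^{13}>2432$, so there are at most twelve factors. The product of their labels is an integer within $2432(e^{24\varepsilon}-1)<1/2$ of $\rho$. It therefore equals $N$. Since $N$ is odd, there are no loop or backward factors, and the labels are exactly the prime factors of $N$. For $N=2431$, this is (1).

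In (2) we have $|q(\rho)-q_i|\leq2/K\leq1/500$, and so $q(\rho)>1/16$. Hence
\[
|\rho-p_i|=\frac{|q(\rho)-q_i|}{2\,q(\rho)\,q_i}\leq\frac{120}{500}<\frac12 .
\]
Thus $\rho$ is a single factor with label $p_i$. If it is a forward factor of some $g_{i,d}$, apply (\ref{eq:shift}). If it is the unary factor $p_i$, take $d=0$ and $\rho'=\rho$.
\end{proof}

The next proposition is the core of the lower bound. It says that any gadget close to the target certifies a long initial segment of the run.

\begin{proposition}\label{prop:sound}
Let $\ell\geq1$ and $\rho\in\TT(\GG)$ with $|\rho-r_n|\leq\theta^{\ell+1}$. Then $s_1,\ldots,s_\ell$ are defined, and at most $\|\rho\|$ of them are nonzero.
\end{proposition}

\begin{proof}
Lemma \ref{lem:decode}(1) gives $\rho=\prod_i\mu_{t_i}(\rho_{i,1})$ with $\|\rho_{i,1}\|<\|\rho\|$. Write the three factors as $11X$, $13Y$, and $17/Z$. Then
\begin{equation}\label{eq:error}
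|XYP-Z|=\frac{ZP}{2431}\,|\rho-r_n|\leq\theta^{\ell+1}.
\end{equation}

We show by induction on $k\leq\ell$ that $s_1,\ldots,s_k$ are defined and that there are $\rho_{i,k}\in\TT(\GG)$ such that, with $x_i=\xi_i[\rho_{i,k}]$,
\begin{equation}\label{eq:inv}
X=A_k-K\theta^kx_1,\qquad Y=B_k-K^2\theta^kx_2,\qquad Z=C_k+\theta^kx_3 .
\end{equation}
For $k=1$, this is the definition of $t_1$, $t_2$, and $t_3$.

Assume (\ref{eq:inv}) for some $k<\ell$. Put $\alpha=PY$ and $\beta=PA_k$. Both are within $2K^4\theta=2K^{-10}$ of $1$. Expanding (\ref{eq:inv}) gives
\[
XYP-Z=A_kB_kP-C_k-\theta^k(\alpha Kx_1+\beta K^2x_2+x_3).
\]
By Lemma \ref{lem:product} and (\ref{eq:error}),
\begin{equation}\label{eq:lin}
\alpha Kx_1+\beta K^2x_2+x_3=\theta\,(h_{k+1}+\delta'),\qquad|\delta'|\leq3K^{-6}.
\end{equation}
The right-hand side has absolute value at most $2K^{-6}$.

We apply Lemma \ref{lem:decode}(2) to $x_2$, $x_1$, and $x_3$, in that order. Each application supplies a digit $d_i\in D_i$ and a ratio $\rho_{i,k+1}$ such that $x_i=\theta(d_i+x_i')$, where $x_i'=\xi_i[\rho_{i,k+1}]$.
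\begin{itemize}
\item Since $|x_1|,|x_3|\leq K^{-3}$, equation (\ref{eq:lin}) gives $\beta K^2|x_2|\leq\alpha K^{-2}+K^{-3}+2K^{-6}$. So $|x_2|\leq2K^{-4}$ and the lemma applies. Because $d_2\in D_2$, we obtain $|x_2|\leq2\theta$.
\item Now $\alpha K|x_1|\leq K^{-3}+2K^{-6}+2\beta K^2\theta$. So $|x_1|\leq2K^{-4}$ and the lemma applies. Because $d_1\in D_1$, we obtain $|x_1|\leq K\theta$.
\item Finally, $|x_3|\leq2K^{-6}+(\alpha+2\beta)K^2\theta\leq2K^{-4}$, and the lemma applies once more.
\end{itemize}
Substitute $x_i=\theta(d_i+x_i')$ in (\ref{eq:lin}) and divide by $\theta$. Since $|x_i'|\leq K^{-3}$, we get
\[
|Kd_1+K^2d_2+d_3-h_{k+1}|
\leq(|\alpha-1|+|\beta-1|)K^2+\frac{\alpha K+\beta K^2+1}{K^3}+3K^{-6}<1 .
\]
The left-hand side is an integer, so it is $0$. By Lemma \ref{lem:digit}, $s_{k+1}$ is defined and $(d_1,d_2,d_3)=(-a_{k+1},-b_{k+1},z_{k+1})$. Substituting these digits in (\ref{eq:inv}) yields (\ref{eq:inv}) for $k+1$.

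In this induction $\|\rho_{1,k+1}\|\leq\|\rho_{1,k}\|$, with strict inequality whenever $s_{k+1}\neq0$. Hence at most $\|\rho_{1,1}\|\leq\|\rho\|-1$ of the symbols $s_2,\ldots,s_\ell$ are nonzero.
\end{proof}

The last lemma gives the matching upper bound for approximation.

\begin{lemma}\label{lem:closure}
The set of positive rationals in $\overline{\TT(\GG)}$ is in $\Pi^0_1$.
\end{lemma}

\begin{proof}
Applying Lemma \ref{lem:split} recursively expresses each element of $\TT(\GG)$ by a finite tree. A node is $0$, $\infty$, or a product of factors, and it has one child for each forward or backward factor. Conversely, the value of any such tree is the ratio of a gadget.

We measure distances in the coordinate $q$. A forward or backward factor $F$, as a function of the $q$-value of its child, is a quotient of positive affine functions on $[0,1]$. Its denominator is $\Psi(q)$ in the forward case and $q\Psi(1)+(1-q)\Phi(1)/2$ in the backward case. In both cases the denominator varies by a factor of at most $9$, which gives $|F'|\leq9|F(1)-F(0)|$. Since $F$ is within a factor $e^{\pm2\varepsilon}$ of its label, $|(\ln F)'|\leq9(e^{4\varepsilon}-1)\leq1$.

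At a node with $j$ factors and value $\rho$, we have $|dq/d\ln\rho|=q(1-q)\leq q\leq1.9^{-j}/2$. Moving each child by at most $\eta$ therefore moves the node by at most $j\,1.9^{-j}\eta/2\leq\eta/2$.

Given $\ell$, replace by $\infty$ every node at depth $\ell$ and every node with more than $\ell$ factors. A replacement of the first kind moves its node by at most $1$, and one of the second kind by at most $1.9^{-\ell}$. So the root moves by at most $\max\{2^{-\ell},1.9^{-\ell}\}=1.9^{-\ell}$. The values of all trees of depth at most $\ell$ with at most $\ell$ factors per node form a finite set $R_\ell\subseteq\TT(\GG)$, computable from $\ell$. Thus $r\in\overline{\TT(\GG)}$ if and only if, for every $\ell$, some $\rho\in R_\ell$ satisfies $|q(\rho)-q(r)|\leq1.9^{-\ell}$.
\end{proof}

\subsection{Proofs of the First Two Theorems}

\begin{proofof}{Theorem \ref{thm:main}}
The set $\GG$ is finite and independent of $n$, and $r_n$ is computable from $n$.

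(1) If $n\in\Acc$, Lemmas \ref{lem:run} and \ref{lem:product} give $A_\ell B_\ell/C_\ell=1/P$ for large $\ell$. By Lemma \ref{lem:spider}, $r_n\in\AT(\GG)$.

(2) If $n\notin\Acc\cup\Rej$, the whole run is defined. By Lemma \ref{lem:product} and $C_\ell\geq1$, the ratios in Lemma \ref{lem:spider} converge to $r_n$. Suppose that $r_n\in\TT(\GG)$. Proposition \ref{prop:sound} then applies to $\rho=r_n$ for every $\ell$, so the run has at most $\|r_n\|$ nonzero symbols. This contradicts Lemma \ref{lem:run}(2).

(3) If $n\in\Rej$, some $s_\ell$ is undefined. By Proposition \ref{prop:sound}, every $\rho\in\TT(\GG)$ satisfies $|\rho-r_n|>\theta^{\ell+1}$.
\end{proofof}

\begin{proofof}{Theorem \ref{thm:fixed}}
Let $\Acc$ and $\Rej$ be the sets of $n$ for which the $n$th Turing machine, on input $n$, outputs $0$ and $1$, respectively. Both sets are $\Sigma^0_1$-complete, and no decidable set contains $\Acc$ while avoiding $\Rej$ (see \cite{Rog67}). Let $\GG_*$ be the set constructed above for this pair.

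By Theorem \ref{thm:main}, each of $r_n\in\AT(\GG_*)$ and $r_n\in\TT(\GG_*)$ is equivalent to $n\in\Acc$. Gadgets can be enumerated, so (1) follows. Likewise, $r_n\in\overline{\TT(\GG_*)}$ is equivalent to $n\notin\Rej$, and Lemma \ref{lem:closure} gives (2). For $R$ as in (3), the set $\{n\mid r_n\in R\}$ contains $\Acc$ and avoids $\Rej$, so it is undecidable. Finally, a bound as in (4) would let us decide $\Acc$ by testing finitely many gadgets for the ratio $r_n$.
\end{proofof}

\section{Classification by the Class $\ED$}

It remains to prove Theorem \ref{thm:boundary}. We treat its two sides in separate lemmas. The first is in the spirit of the arity reductions in \cite{CLX14,Yam12,Yam24}. We give a direct proof so that acyclicity is evident.

\begin{lemma}\label{lem:notED}
If $f\notin\ED$, then every binary constraint with nonzero determinant is AT-constructible from $\{f\}\cup\UU$.
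\end{lemma}

\begin{proof}
The constraint $f$ is not identically zero. Discard the coordinates that are constant on its support. Call two remaining coordinates equivalent if they are always equal or always different on the support, and keep one from each class. Summing $f$ over the coordinates not kept gives a function $f'$. The constraint $f$ is $f'$ times a product of pins, $EQ_2$, and $XOR$, so $f'$ is neither a constant nor a product of unary constraints. Any two coordinates of $f'$ take at least three of the four possible value pairs on its support.

Let $Q(y)=\sum_x f'(x)\prod_i y_i^{x_i}$. Suppose that $Q\,\partial_i\partial_jQ=\partial_iQ\,\partial_jQ$ for all $i\neq j$. Near a point where $Q\neq0$, the function $\ln Q$ is then a sum of univariate functions. So $Q$ is a product of univariate polynomials of degree at most one in distinct variables, which we have excluded. Hence the identity fails for some $i\neq j$.

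Write $Q=\sum_{a,b\in\{0,1\}}h_{ab}\,y_i^ay_j^b$, where the $h_{ab}$ are polynomials in the other variables. Then
\[
h_{00}h_{11}-h_{01}h_{10}=Q\,\partial_i\partial_jQ-\partial_iQ\,\partial_jQ\neq0,
\]
and at least three of the $h_{ab}$ are nonzero. Generic values of the other $y_l$ thus give an invertible matrix $h$ with at most one zero entry. It is realized by one copy of $f$ and the unary constraints $[1,y_l]$.

For a matrix $N$ with nonzero off-diagonal entries, put $\kappa(N)=\det N/(N_{01}N_{10})$. If $\kappa(N)\neq-1$, then $N$ has no zero entry, and $\kappa(N)$ determines $N$ up to multiplication by invertible diagonal matrices on both sides. We have
\[
\kappa\bigl(h\,\mathrm{diag}(1,s)\,h^T\bigr)=\frac{s\,(\det h)^2}{(h_{00}h_{10}+s\,h_{01}h_{11})^2}.
\]
This is a nonconstant rational function of $s$, so it takes all but finitely many complex values. Chains of two copies of $f$, with unary constraints, therefore realize every matrix in a nonempty Zariski-open set $V\subseteq\mathrm{GL}_2(\complex)$.

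For any invertible $N$, the nonempty open sets $V$ and $NV^{-1}$ intersect, so $N$ is a product of two elements of $V$. The resulting gadget is a chain of four copies of $f$ in which consecutive copies share one variable, together with unary constraints. It is acyclic.
\end{proof}

For the other side, call a constraint a \emph{block} if its support consists of two complementary tuples. Every nonzero member of $\ED$ is a constant times a product of pins and blocks on disjoint sets of coordinates. To see this, group its coordinates into the connected components of its $EQ_2$ and $XOR$ factors. This description also shows that $\ED$ is closed under summing out a variable.

\begin{lemma}\label{lem:ED}
Let $\GG\subseteq\ED$ be finite, nonnegative, and rational. Then $\AT(\GG)$ and $\TT(\GG)$ contain the same positive rationals, and these form a decidable set.
\end{lemma}

\begin{proof}
Decompose the nonzero members of $\GG$ as above. Let $\beta$ be one of the resulting blocks, with support $\{a,\bar a\}$, where the first coordinate of $a$ is $1$. Put $\gamma_\beta=\beta(a)/\beta(\bar a)$, a positive rational. Call $\beta$ \emph{twisted} if $a$ is not the all-ones tuple. Let $R$ be the multiplicative group generated by the $\gamma_\beta$ if some block is twisted, and the monoid generated by them otherwise.

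Consider a gadget $(I,v)$ with positive finite ratio, and split its constraints into pins and blocks. Only the connected component of $v$ affects the ratio. This component has exactly two assignments of nonzero weight, and they are complementary. The ratio is therefore a product of numbers $\gamma_\beta^{\pm1}$, with all exponents positive if no block is twisted. So it lies in $R$.

Conversely, we can attach a block to a variable by its first coordinate. To do so, apply the member of $\GG$ that contains the block, with new variables in all other coordinates. This preserves acyclicity. Attaching $\beta$ to $v$ multiplies the ratio by $\gamma_\beta$. Attaching a twisted block also creates a variable forced to differ from $v$, and attaching $\beta$ there multiplies the ratio by $\gamma_\beta^{-1}$. Hence $R\subseteq\AT(\GG)$.

Finally, comparing prime exponents turns membership in $R$ into a system of linear equations over the integers or the nonnegative integers. Such systems are decidable.
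\end{proof}

\begin{proofof}{Theorem \ref{thm:boundary}}
If $\FF\subseteq\ED$, every constraint that is AT-constructible from $\FF\cup\UU$ lies in $\ED$, and Lemma \ref{lem:ED} applies. Otherwise, choose $f\in\FF\setminus\ED$. The unary members of $\GG_*$ lie in $\UU$. Its binary members are ferromagnetic, so they have nonzero determinant and Lemma \ref{lem:notED} applies to them.
\end{proofof}

\section{Brief Concluding Remarks}

With free unary constraints, four copies of any $f\notin\ED$ suffice to AT-construct any nonsingular binary constraint. Without them, no algorithm decides whether a unary constraint has a gadget, or even arbitrarily good approximate gadgets, over the fixed set $\GG_*$. We leave the following questions open.

\begin{enumerate}
\item The set $\GG_*$ has many binary members. Does undecidability hold for a single binary constraint and finitely many unary ones?
\item Our binary constraints are Ising interactions with external fields attached, and Lemma \ref{lem:decode} depends on those fields. The zero-field question of \cite{BGJ17} is therefore not settled here. Can the convolution be carried out on couplings instead of fields?
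\item When $\UU$ is free and $\FF$ is a finite set of rational constraints, is AT-constructibility of rational targets of arbitrary arity decidable?
\end{enumerate}

\begin{thebibliography}{BGGS20}
\setlength{\itemsep}{0pt}

\bibitem[BGG\v{S}20]{BGGS20}
I. Bez\'akov\'a, A. Galanis, L. A. Goldberg, and D. \v{S}tefankovi\v{c}. Inapproximability of the independent set polynomial in the complex plane. \emph{SIAM J. Comput.} 49(5), 2020.

\bibitem[BDG$^+$13]{BDG13}
A. A. Bulatov, M. Dyer, L. A. Goldberg, M. Jerrum, and C. McQuillan. The expressibility of functions on the Boolean domain, with applications to counting CSPs. \emph{J. ACM} 60(5), 2013. arXiv:1108.5288.

\bibitem[BGJ$^+$17]{BGJ17}
A. Bulatov, L. A. Goldberg, M. Jerrum, D. Richerby, and S. \v{Z}ivn\'y. Functional clones and expressibility of partition functions. \emph{Theor. Comput. Sci.} 687, 2017. arXiv:1609.07377.

\bibitem[CLX14]{CLX14}
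J.-Y. Cai, P. Lu, and M. Xia. The complexity of complex weighted Boolean \#CSP. \emph{J. Comput. Syst. Sci.} 80(1), 2014.

\bibitem[Dub93]{Dub93}
S. Dube. Undecidable problems in fractal geometry. \emph{Complex Systems} 7, 1993.

\bibitem[EJT10]{EJT10}
M. Elberfeld, A. Jakoby, and T. Tantau. Logspace versions of the theorems of Bodlaender and Courcelle. In \emph{Proc. FOCS}, 2010.

\bibitem[Gei68]{Gei68}
D. Geiger. Closed systems of functions and predicates. \emph{Pacific J. Math.} 27(1), 95--100, 1968.

\bibitem[MB12]{MB12}
J. Morton and J. Biamonte. Undecidability in tensor network states. arXiv:1205.3315, 2012.

\bibitem[QSDL26]{QSDL26}
T. Quartz, I. O. Shevchenko, H. De Sterck, and J. Liu. Mortality is undecidable for $2\times2$ integer matrices. arXiv:2611.06562, 2026.

\bibitem[Rog67]{Rog67}
H. Rogers, Jr. \emph{Theory of Recursive Functions and Effective Computability}. McGraw-Hill, 1967.

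\bibitem[Wei06]{Wei06}
D. Weitz. Counting independent sets up to the tree threshold. In \emph{Proc. STOC}, 2006.

\bibitem[Yam12]{Yam12}
T. Yamakami. Approximate counting for complex-weighted Boolean constraint satisfaction problems. \emph{Inf. Comput.} 219, 2012. arXiv:1007.0391.

\bibitem[Yam24]{Yam24}
T. Yamakami. Complexity classification of complex-weighted counting acyclic constraint satisfaction problems. arXiv:2403.09145, 2024.

\end{thebibliography}

\end{document}
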